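# A SUPREMUM RULE AND A PRODUCT FORMULA FOR FUNCTIONS WITH DESCENT SCHEMES ON COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum, assumed proper, of an arbitrary family of functions on a complete metric space, each of which has a descent scheme. Proper lower semicontinuous convex functions on Hadamard spaces have such schemes, as do Lipschitz functions that generate a gradient flow in the sense of evolution variational inequalities. We prove that repeated steps on the function with the largest regularized value converge to the gradient flow of the supremum of the lower semicontinuous hulls. Under a closure condition, automatic for lower semicontinuous data, averaging these steps gives exact formulas for the slope of the supremum in terms of approximate subgradients of the data. They are metric counterparts of the rules of Hantoute, López, and Zălinescu and of Li and Ng, and they need no linear structure, geodesics, compactness, or constraint qualification.

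## 1. Introduction

Let $\{f_i:i\in I\}$ be a nonempty family of proper functions on a space $X$. Write $\operatorname{cl}f$ for the lower semicontinuous (lsc) hull of $f$, and set

$$\psi:=\sup_{i\in I}f_i,\qquad \psi_{\rm cl}:=\sup_{i\in I}\operatorname{cl}f_i,\qquad I_\epsilon(z):=\{i\in I:f_i(z)\ge\psi(z)-\epsilon\}.$$

A basic problem of convex analysis, treated already by Valadier [20], is to recover the first-order behavior of $\psi$ from that of the $f_i$. For convex functions on a locally convex space, Hantoute, López, and Zălinescu [12] proved that the condition

$$\operatorname{cl}\psi=\psi_{\rm cl}\tag{1.1}$$

implies

$$\partial\psi(z)=\bigcap_{L,\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(z)}\partial_\epsilon f_i(z)+\mathrm N_{L\cap\operatorname{dom}\psi}(z)\Big),\tag{1.2}$$

where $L$ runs over the finite-dimensional subspaces containing $z$. Li and Ng [14] showed that (1.1) is needed only on the sets $\operatorname{cl}(L\cap\operatorname{dom}\psi)$, and they addressed its necessity in Banach spaces. Further hypotheses and formulas, some free of the normal cone, appear in [8, 10, 18].

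These results rest on linear separation. They do not say how to find the convex combinations in (1.2), and they do not apply in Hadamard or Wasserstein spaces. We show that a single iteration finds the combinations, and that it works in every complete metric space $(X,d)$, provided each $f_i$ has a *descent scheme* (Definition 2.2).

The model case is a function $f$ such that, for all $x\in X$ and $h>0$, some point $J_hx$ satisfies

$$f(J_hx)+\frac{d^2(x,J_hx)}{2h}+\frac{d^2(J_hx,y)}{2h}\le f(y)+\frac{d^2(x,y)}{2h}\quad\text{for each }y\in X.\tag{1.3}$$

In this case the iteration selects a function whose Moreau envelope at the current point is within $h$ of the largest, and takes its proximal step $J_h$. For any family with descent schemes and with $\psi$ proper, we prove the following.

* As $h\downarrow0$, the iterates starting in the closure of $\operatorname{dom}\psi_{\rm cl}$ converge to the gradient flow of $\psi_{\rm cl}$ (Theorem 3.1). The existence of this flow is part of the conclusion.
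* Under (1.1), the slope of $\psi$ is given exactly by convex combinations of approximate subgradients of the $f_i$. A version with $\epsilon$-active indices holds under a localized condition of Li–Ng type (Theorem 4.2).
* If $\psi$ is lsc, the validity of the latter version on $\operatorname{dom}\psi$ forces $\psi=\psi_{\rm cl}$ there. For convex data on a Hadamard space and lsc $\psi$, the two statements are equivalent (Corollary 4.3).

For lsc data we deduce a minimax theorem on bounded complete metric spaces. For lsc convex data on a Hilbert space we describe all of $\partial\psi(z)$ by explicit averages of exact subgradients.

The closest dynamical results concern finite sums, with steps taken in a fixed order. They are due to Kato and Masuda [13] in Hilbert spaces, and to Stojkovic [19] and Bačák [5] in Hadamard spaces. Clément and Maas [9] work in complete metric spaces under an inequality of type (1.3), together with a bound on the growth of one function along the steps of the other; see also [17]. We know of no product formula for suprema of arbitrary lsc convex families, even in Hilbert spaces. The difficulties are that the iteration is discontinuous, that $\psi$ may be infinite along it, and that a general metric space offers no weak compactness. Convergence of energies alone does not force convergence of flows [21, section 4.4].

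Several ingredients have predecessors. The selection rule is related to Agmon's relaxation method [1], and reading multipliers from step frequencies is familiar in subgradient methods [16]. Ultralimits were used for product formulas in [19]. The comparison of nearly steepest steps with solutions of a variational inequality adapts an idea of Muratori and Savaré [15], who assume that the flow exists. Our subgradients come from quasilinearization [2, 6].

Section 2 collects the tools. The product formula is proved in section 3, and the calculus rules, followed by two examples, are in section 4.

## 2. Notations and preliminary results

Throughout, $(X,d)$ is a complete metric space, $\mathbf B(x,R)$ is a closed ball, $\delta_C$ is the indicator function of $C$, and $\inf\emptyset=+\infty$. A function is *proper* if it takes values in $\mathbb R\cup\{+\infty\}$ and is somewhere finite. For $z\in\operatorname{dom}f$ and $L\subseteq X$, put

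$$|\partial f|_L(z):=\inf\{b\ge0:f(y)\ge f(z)-b\,d(z,y)\text{ for each }y\in L\}.$$

The (global) *slope* is $|\partial f|:=|\partial f|_X$. For a convex function on a normed space it equals $\operatorname{dist}(0,\partial f(z))$. We use Ekeland's principle [11] in the following form: if $g$ is proper, lsc, and bounded below, $y\in\operatorname{dom}g$, and $\eta>0$, then some $z$ satisfies $g(z)\le g(y)$ and $|\partial g|(z)\le\eta$.

A function is *elementary* if it has the form

$$\alpha+\kappa\big(d^2(q,\cdot)-d^2(p,\cdot)\big),\qquad \alpha,\kappa\in\mathbb R,\quad p,q\in X.$$

In a Hilbert space these are exactly the continuous affine functions. Accordingly, for $z\in\operatorname{dom}f$ we define

$$\partial_\epsilon f(z):=\{\xi\text{ elementary}:\ \xi(z)=0,\ \ f(z)+\xi\le f+\epsilon\}.$$

Convex hulls of sets of functions are formed pointwise. The triangle inequality gives

$$d^2(q,y)-d^2(p,y)\ge d^2(p,q)-2d(p,q)\,d(p,y).\tag{2.1}$$

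A *gradient flow* of a proper lsc function $F$ from $x$ is a continuous curve $u:[0,\infty)\to X$ with $u(0)=x$ and

$$d^2(u(t),y)-d^2(u(s),y)\le2\int_s^t\big(F(y)-F(u(r))\big)\,dr\tag{2.2}$$

for all $y\in\operatorname{dom}F$ and $0\le s\le t$. This is the evolution variational inequality of [3]. There is at most one gradient flow from each point [15, section 3].

**LEMMA 2.1.** (i) *Let $b,\theta\ge0$ and $h>0$. If nonnegative numbers $r_k$ satisfy $r_{k+1}^2\le r_k^2+2h(br_k+\theta)$ for $k<N$, then $r_k\le r_0+bkh+\sqrt{2\theta kh}$ for $k\le N$.*

(ii) *If $u$ is a gradient flow of $F$ from $z\in\operatorname{dom}F$ and $|\partial F|(z)\le b<\infty$, then $d(u(t),z)\le bt$ and $F(u(t))\ge F(z)-b^2t$.*

*Proof.* Part (i) follows by induction from $r_{k+1}^2\le(r_k+bh)^2+2h\theta$.

For (ii), let $\eta>0$ and $Q(t):=\eta+2b\int_0^td(u(r),z)\,dr$. Taking $y=z$ in (2.2) gives $d^2(u(t),z)\le Q(t)$, so $(\sqrt Q)'\le b$. Letting $\eta\downarrow0$ proves the first inequality, and the second follows from the slope bound. □

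### 2.1. Descent schemes

**DEFINITION 2.2.** A *descent scheme* for a proper function $f$ consists of maps $T_h:X\to X$ and $e_h:X\to\mathbb R$, $h>0$, with two properties. First,

$$e_h(x)+\frac{d^2(T_hx,y)-d^2(x,y)}{2h}\le f(y)\quad\text{for all }x,y\in X.\tag{2.3}$$

Second, for each Lipschitz function $\varphi\le f$ and each bounded set $B$,

$$\liminf_{h\downarrow0}\ \inf_{x\in B}\big(e_h(x)-\varphi(x)\big)\ge0.\tag{2.4}$$

No continuity of $T_h$ or $e_h$ is required. Adding a constant to $f$ preserves the existence of a scheme.

**PROPOSITION 2.3.** *A proper function $f$ has a descent scheme in each of the following cases:*

(i) *$\operatorname{cl}f$ is proper and satisfies (1.3);*

(ii) *$f$ is Lipschitz and has a gradient flow from every point.*

*Proof.* In case (i), take $T_h:=J_h$ and let $e_h(x):=\operatorname{cl}f(J_hx)+d^2(x,J_hx)/(2h)$ be the Moreau envelope. Then (2.3) follows from (1.3). If $\varphi\le f$ is $K$-Lipschitz, then $e_h\ge\varphi-K^2h/2$.

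In case (ii), let $u$ be the flow from $x$, and take $T_hx:=u(h)$ and $e_h(x):=h^{-1}\int_0^hf(u(r))\,dr$. Then (2.3) follows from (2.2). If $f$ is $K$-Lipschitz, Lemma 2.1(ii) gives $e_h\ge f-K^2h/2$. □

*Remark 2.1.* A proper lsc function $f$ satisfies (1.3) if, for all $x\in X$ and $y_0,y_1\in\operatorname{dom}f$, there are points $y_s$, $0<s<1$, with

$$f(y_s)\le(1-s)f(y_0)+sf(y_1),$$
$$d^2(x,y_s)\le(1-s)d^2(x,y_0)+s\,d^2(x,y_1)-s(1-s)d^2(y_0,y_1).$$

This is the argument of [3, Theorem 4.1.2]. The choice $x=y_0$ and lower semicontinuity give a Lipschitz minorant of $f$. The choice $s=1/2$ shows that minimizing sequences of $f+d^2(x,\cdot)/(2h)$ are Cauchy. Taking the minimizer as $y_0$ and letting $s\downarrow0$ gives (1.3).

Thus case (i) covers convex functions with proper lsc hull on Hadamard spaces [4]. It also covers proper lsc functionals on the Wasserstein space $\mathcal P_2(\mathbb R^n)$ that are convex along generalized geodesics with arbitrary base [3, section 9.2]. For spaces in which case (ii) applies, including positively curved ones, see [15, section 3.4].

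Let $f$ have a descent scheme. By (2.1) and (2.3), $f$ has a Lipschitz minorant. Hence, for all large $k$, the functions

$$f^{[k]}(y):=\inf_{w\in X}\big(f(w)+k\,d(w,y)\big)$$

are finite and $k$-Lipschitz, and they increase to the proper function $\operatorname{cl}f$. The left side of (2.3) is continuous in $y$, so (2.3) also holds with $\operatorname{cl}f$ in place of $f$. We need a uniform version of this fact.

**LEMMA 2.4.** *Let $B,B'\subseteq X$ be bounded, and let $h>0$ be such that $e_h$ is bounded below on $B$. Then $T_h(B)$ and $e_h(B)$ are bounded. Moreover, for some $k$, (2.3) holds with $f^{[k]}$ in place of $f$ for all $x\in B$ and $y\in B'$.*

*Proof.* The first assertion follows from (2.3) with a fixed $y\in\operatorname{dom}f$.

Denote the left side of (2.3) by $a_x(y)$. The functions $a_x$, $x\in B$, are uniformly bounded and uniformly Lipschitz on each bounded set. Fix $k_0$ with $f^{[k_0]}$ finite. For $y\in B'$ we have

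$$f(w)+k\,d(w,y)\ge\begin{cases}a_x(w)+k\,d(w,y),&d(w,y)\le1,\\ f^{[k_0]}(y)+k-k_0,&d(w,y)>1.\end{cases}$$

For large $k$, independent of $x$, $y$, and $w$, both expressions are at least $a_x(y)$. □

### 2.2. Supremum functions in an ultrapower

From now on each $f_i$ has a descent scheme $(T^i_h,e^i_h)$, and $\psi$ is proper. Then $\psi_{\rm cl}$ is proper as well.

In this subsection only, let $I=\{1,2,\dots\}$, repetitions being allowed. Choose $c_i$ with $f_i^{[c_i]}$ finite, and set

$$\varphi_n:=\max_{i\le n}f_i^{[c_i+n]}.$$

These Lipschitz functions increase to $\psi_{\rm cl}$.

Fix a free ultrafilter $\omega$ on $\mathbb N$. Let $Y$ be the space of bounded sequences $y=[y^j]$ in $X$, with distance $d(y,v):=\lim_\omega d(y^j,v^j)$, where sequences at distance zero are identified. Constant sequences embed $X$ isometrically in $Y$. Define

$$\varphi_n(y):=\lim_\omega\varphi_n(y^j),\qquad \Psi(y):=\sup_n\varphi_n(y).$$

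Thus $\Psi=\psi_{\rm cl}$ on $X$. Slopes of $\Psi$ are taken in $Y$. The following standard saturation property will replace compactness.

**LEMMA 2.5.** *Let $B$ be a closed ball in $Y$. Let $G(y):=\Gamma(d(y,p_1),\dots,d(y,p_l))$, where $\Gamma:\mathbb R^l\to\mathbb R$ is continuous and $p_1,\dots,p_l\in Y$.*

(i) *$\Psi+G$ attains its infimum on $B$.*

(ii) *If $\Psi+G\ge0$ on $B$ and $\eta>0$, then $\varphi_n+G\ge-\eta$ on $B$ for all large $n$.*

*Proof.* We claim that if, for every $n$, some $y_n\in B$ satisfies $\varphi_n(y_n)+G(y_n)\le1/n$, then some $y\in B$ satisfies $\Psi(y)+G(y)\le0$.

Write $B=\mathbf B(c,R)$, and define $G^j$ on $X$ by using $p_1^j,\dots,p_l^j$ in place of $p_1,\dots,p_l$. The sets

$$A_n:=\{j\ge n:\ d(y_n^j,c^j)\le R+1/n,\ \ \varphi_n(y_n^j)+G^j(y_n^j)\le2/n\}$$

belong to $\omega$. If $j$ lies in some $A_n$, put $y^j:=y_n^j$ for the largest such $n$. Otherwise put $y^j:=c^j$. Since $(\varphi_n)$ increases, both inequalities defining $A_n$ hold for $y^j$ whenever $j\in A_n$. Hence $y:=[y^j]$ lies in $B$, and $\varphi_n(y)+G(y)\le2/n$ for all $n$. This proves the claim.

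Part (i) is trivial if the infimum is $+\infty$. Otherwise the infimum is finite, and we apply the claim to $G-\inf_B(\Psi+G)$. If (ii) failed, the claim applied to $G+\eta$ would give a contradiction. □

An *$h$-step* from $x\in Y$ is a pair $(x',e)\in Y\times\mathbb R$ such that

$$d^2(x',v)-d^2(x,v)\le2h\big(\Psi(v)-e\big)\quad\text{for each }v\in Y.\tag{2.5}$$

**LEMMA 2.6.** (i) *For $x\in X$, each pair $(T^i_hx,e^i_h(x))$ is an $h$-step from $x$.*

(ii) *Let $B\subseteq Y$ be bounded, $n\ge1$, and $\eta>0$. For all small $h$, every $x\in B$ has an $h$-step $(x',e)$ with $e\ge\varphi_n(x)-\eta$.*

*Proof.* Each $f_i^{[k]}$ is dominated by some $\varphi_N$. So (i) follows from Lemma 2.4, applied to the sets $\{x\}$ and $\{v^j:j\in\mathbb N\}$, on taking limits along $\omega$.

For (ii), choose a bounded set $B_0\subseteq X$ in which every point of $B$ has a representing sequence. By (2.4), for all small $h$,

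$$e^i_h\ge f_i^{[c_i+n]}-\eta\quad\text{on }B_0,\quad\text{for each }i\le n.$$

Given $x=[x^j]$ with $x^j\in B_0$, choose $i\le n$ such that $\{j:\varphi_n(x^j)=f_i^{[c_i+n]}(x^j)\}\in\omega$. By Lemma 2.4, the point $x':=[T^i_hx^j]$ and the number $e:=\lim_\omega e^i_h(x^j)$ are well defined and satisfy (2.5). By construction $e\ge\varphi_n(x)-\eta$. □

**LEMMA 2.7.** *Let $y\in\operatorname{dom}\Psi$, $b\ge0$, and $R>0$. Suppose that $\Psi\ge\Psi(y)-b\,d(y,\cdot)$ on the ball $\mathbf B(y,R)$ of $Y$.*

(i) *If $t,\eta>0$ and $bt<R$, then some $w\in Y$ satisfies*

$$d^2(w,v)-d^2(y,v)\le2t\big(\Psi(v)-\Psi(y)\big)+b^2t^2+\eta\quad\text{for each }v\in Y.\tag{2.6}$$

(ii) $|\partial\Psi|(y)\le b$.

*Proof.* Take $\theta>0$ with $bt+\sqrt{2\theta t}\le R$. By Lemmas 2.5(ii) and 2.6(ii), for $h=t/N$ with $N$ large, every $x\in\mathbf B(y,R)$ has an $h$-step with

$$e\ge\Psi(y)-b\,d(y,x)-\theta.$$

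Starting at $w_0:=y$, take such steps for as long as the current point $w_k$ is in the ball. Put $r_k:=d(w_k,y)$. By (2.5) with $v=y$, we have $r_{k+1}^2\le r_k^2+2h(br_k+\theta)$. Lemma 2.1(i) gives $r_k\le bkh+\sqrt{2\theta t}$ for $k\le N$, so all $N$ steps can be taken. Summing (2.5), we obtain

$$d^2(w_N,v)-d^2(y,v)\le2t\big(\Psi(v)-\Psi(y)\big)+b^2t^2+2bt\sqrt{2\theta t}+2\theta t.$$

For small $\theta$ this proves (i).

Taking $v=y$ in (2.6) gives $d^2(w,y)\le b^2t^2+\eta$. By (2.1), therefore,

$$-2\sqrt{b^2t^2+\eta}\ d(y,v)\le2t\big(\Psi(v)-\Psi(y)\big)+b^2t^2+\eta.$$

Let $\eta\downarrow0$, divide by $2t$, and let $t\downarrow0$ to obtain (ii). □

The point $w$ in (2.6) need not lie in $\operatorname{dom}\Psi$. We now show that a nearly steepest step of $\Psi$ ends close to $w$, and so satisfies almost the same inequality. Such steps can be iterated.

**PROPOSITION 2.8.** *Let $y_0\in\operatorname{dom}\Psi$ have finite slope, and let $T>0$. There is a constant $K$ with the following property. For each $\delta\in(0,1)$ there are times $0=t_0<\dots<t_N$, with $T<t_N\le T+2$, and points $y_1,\dots,y_N\in Y$ such that, for $n<N$,*

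$$\tau_n:=t_{n+1}-t_n\le2\delta,\qquad d(y_n,y_{n+1})\le K\tau_n,\qquad\Psi(y_{n+1})\le\Psi(y_n),\tag{2.7}$$

*and, for each $v\in Y$,*

$$d^2(y_{n+1},v)-d^2(y_n,v)\le2\tau_n\Big(\Psi(v)-\Psi(y_n)+K\delta\big(1+d(y_0,v)\big)\Big).\tag{2.8}$$

*Proof.* Given $y\in\operatorname{dom}\Psi$ and $b>0$ with $|\partial\Psi|(y)\le b$, we construct a point $y'$, a duration $\tau$, and a bound $b'>0$ for the slope at $y'$.

*Case 1: $b\le\delta$.* Put $y':=y$, $\tau:=\delta$, and $b':=b$. Then

$$d^2(y',v)-d^2(y,v)=0\le2\tau\big(\Psi(v)-\Psi(y)+\delta\,d(y',v)\big).\tag{2.9}$$

*Case 2: $b>\delta$.* Consider the function

$$\Psi+(1-\delta^2)b\,d(y,\cdot)+\frac\delta2d^2(y,\cdot).$$

It exceeds $\Psi(y)$ outside $\mathbf B(y,2\delta b)$. By Lemma 2.5(i), it has a global minimizer $y'$ in this ball. Put $\tau:=d(y,y')/b\le2\delta$ and $b':=b(1-\delta^2+\delta\tau)$. Minimality and the triangle inequality give

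$$\Psi(y')\le\Psi(y)-(1-\delta^2)b^2\tau,\tag{2.10}$$

$$\Psi(v)\ge\Psi(y')-b'd(y',v)-\frac\delta2d^2(y',v)\quad\text{for each }v\in Y.$$

Lemma 2.7(ii) now yields $|\partial\Psi|(y')\le b'+\delta R/2$ for every $R>0$. Hence $|\partial\Psi|(y')\le b'$.

Suppose that $\tau>0$, and take $w$ as in (2.6) with $t=\tau$. The choice $v=y'$, together with (2.10), gives

$$d^2(w,y')\le2\delta^2b^2\tau^2+\eta.$$

By (2.1), $d^2(y',v)\le d^2(w,v)+2d(w,y')\,d(y',v)$. Combining this with (2.6) and letting $\eta\downarrow0$, we get

$$d^2(y',v)-d^2(y,v)\le2\tau\big(\Psi(v)-\Psi(y)+\delta b^2+\sqrt2\,\delta b\,d(y',v)\big).\tag{2.11}$$

Now fix $b_0>|\partial\Psi|(y_0)$ and iterate from $(y_0,b_0)$ until the total duration first exceeds $T$. The total duration never exceeds $T+2$. In Case 2 we have $b'\le b\exp(\tau-\delta^2)$. So all the slope bounds are at most $\beta:=b_0\exp(T+2)$, and after $q$ occurrences of Case 2 the bound is at most $\beta\exp(-q\delta^2)$. Case 2 therefore occurs only finitely often. Each occurrence of Case 1 has duration $\delta$, so the construction terminates.

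Discard the steps of duration zero, which do not move the point. We have $d(y_n,y_{n+1})\le\beta\tau_n$ and $d(y_0,y_n)\le\beta(T+2)$. Thus (2.9)–(2.11) give (2.7) and (2.8), with $K$ depending only on $b_0$ and $T$. □

## 3. Gradient flows of supremum functions

The index set $I$ is again arbitrary. An *$h$-orbit* from $x\in X$ is a sequence such that

$$x_0=x,\qquad x_{k+1}=T_h^{i_k}x_k,\qquad e_k:=e_h^{i_k}(x_k)\ge\sup_{i\in I}e^i_h(x_k)-h.\tag{3.1}$$

The supremum is finite, by (2.3) with $y\in\operatorname{dom}\psi$, so $h$-orbits exist.

**THEOREM 3.1.** *Let $X$ be a complete metric space, let each $f_i$ have a descent scheme, and let $\psi$ be proper. Then $\psi_{\rm cl}$ has a gradient flow $u$ from each $x\in\operatorname{cl}(\operatorname{dom}\psi_{\rm cl})$. For every choice of $h$-orbits from $x$ and every $T>0$,*

$$\lim_{h\downarrow0}\ \sup_{0\le t\le T}d\big(x_{\lfloor t/h\rfloor},u(t)\big)=0.\tag{3.2}$$

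*Moreover, for each $t>0$, the orbits with $h=t/n$ satisfy*

$$\liminf_{n\to\infty}\frac1n\sum_{k<n}e_k\ge\frac1t\int_0^t\psi_{\rm cl}(u(r))\,dr.\tag{3.3}$$

*Proof.* Take $h_m\to0$ and an $h_m$-orbit from $x$ for each $m$. Write $u_m(t):=x_{\lfloor t/h_m\rfloor}$ and $E_m(t):=e_{\lfloor t/h_m\rfloor}$. We suppress $m$ in $h$, $x_k$, and $e_k$.

These orbits use only countably many indices. Apply section 2.2 to the corresponding subfamily. Then $\Psi\le\psi_{\rm cl}$ on $X$, and $(x_{k+1},e_k)$ is an $h$-step from $x_k$ by Lemma 2.6(i). Fix $T>0$.

*Step 1: the orbits are bounded.* Fix $p\in\operatorname{dom}\psi_{\rm cl}$ and a Lipschitz constant $\Lambda$ of $\varphi_1$. Put

$$c:=\Psi(p)-\varphi_1(p)+1,\qquad R:=d(x,p)+\Lambda(T+2)+\sqrt{2c(T+2)},$$

and let $B:=\mathbf B(p,R)\subseteq Y$. By (2.4) and (3.1), for large $m$ we have $e_k\ge\varphi_1(x_k)-1$ whenever $x_k\in B$. For such $k$, (2.5) gives

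$$d^2(x_{k+1},p)\le d^2(x_k,p)+2h\big(\Lambda\,d(x_k,p)+c\big).$$

Induction and Lemma 2.1(i) show that $x_k\in B$ whenever $kh\le T+2$.

*Step 2: points of finite slope approximate $x$.* Let $x'\in\operatorname{dom}\psi_{\rm cl}$ and $\mu>\Lambda$. The function $\Psi+\mu\,d(x',\cdot)$ exceeds $\Psi(x')$ outside the ball about $x'$ of radius

$$\frac{\Psi(x')-\varphi_1(x')}{\mu-\Lambda}.$$

By Lemma 2.5(i), it has a global minimizer $y_0$ in that ball, and then $|\partial\Psi|(y_0)\le\mu$. Taking $x'$ near $x$ and $\mu$ large makes $d(x,y_0)$ as small as we wish.

*Step 3: comparison with a chain of steepest steps.* Fix such a point $y_0$ and $\delta\in(0,1)$, and take the chain $(y_n,t_n)$ of Proposition 2.8. Below, $K_1,K_2,K_3$ denote constants independent of $\delta$ and $m$.

Apply Lemma 2.5(ii) to the finitely many inequalities (2.8). We obtain a single function $\varphi:=\varphi_\nu$ such that

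$$d^2(y_{n+1},v)-d^2(y_n,v)\le2\tau_n\big(\varphi(v)-\Psi(y_n)+K_1\delta\big)\quad(v\in B,\ n<N).\tag{3.4}$$

By (2.4) and (3.1), for large $m$ we have $e_k\ge\varphi(x_k)-\delta$ whenever $kh\le T+2$. For these $k$,

$$d^2(x_{k+1},v)-d^2(x_k,v)\le2h\big(\Psi(v)-\varphi(x_k)+\delta\big)\quad(v\in Y).\tag{3.5}$$

Put $k_n:=\lfloor t_n/h\rfloor$. These integers increase strictly when $m$ is large. For a given $n<N$, let $\ell$ minimize $\varphi(x_k)$ over $k_n\le k<k_{n+1}$. We use (3.5) with $v=y_n$ before step $\ell$, then (3.4) with $v=x_\ell$, and then (3.5) with $v=y_{n+1}$. Since $\Psi(y_{n+1})\le\Psi(y_n)$, this gives

$$\begin{aligned}
d^2(x_\ell,y_n)-d^2(x_{k_n},y_n)&\le2(\ell-k_n)h\big(\Psi(y_n)-\varphi(x_\ell)+\delta\big),\\
d^2(x_\ell,y_{n+1})-d^2(x_\ell,y_n)&\le2\tau_n\big(\varphi(x_\ell)-\Psi(y_n)+K_1\delta\big),\\
d^2(x_{k_{n+1}},y_{n+1})-d^2(x_\ell,y_{n+1})&\le2(k_{n+1}-\ell)h\big(\Psi(y_n)-\varphi(x_\ell)+\delta\big).
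\end{aligned}$$

Now $|(k_{n+1}-k_n)h-\tau_n|\le h$, and $\varphi$ is bounded on $B$. Adding the three inequalities therefore yields

$$d^2(x_{k_{n+1}},y_{n+1})-d^2(x_{k_n},y_n)\le2(K_1+1)\delta\tau_n+O(h),\tag{3.6}$$

where $h\to0$ with $\delta$, and hence $N$ and $\varphi$, fixed.

For $k_n\le k\le k_{n+1}$, we use (3.5) once more, now with $\varphi\ge\inf_B\varphi_1$ and $\Psi(y_n)\le\Psi(y_0)$, to get

$$d^2(x_k,y_n)\le d^2(x_{k_n},y_n)+K_2(\delta+h).\tag{3.7}$$

Define $\bar y(t):=y_n$ for $t_n\le t<t_{n+1}$. Summing (3.6) and using (3.7), we conclude that

$$\limsup_{m\to\infty}\ \sup_{0\le t\le T}d^2\big(u_m(t),\bar y(t)\big)\le d^2(x,y_0)+K_3\delta.\tag{3.8}$$

*Step 4: passage to the limit.* Choosing first $y_0$ and then $\delta$ makes the right side of (3.8) arbitrarily small. Thus $(u_m)$ is uniformly Cauchy on $[0,T]$. These curves lie in the complete space $X$, so they converge locally uniformly to a curve $u$ in $X$ with $u(0)=x$. By (2.7), $d(\bar y(t),\bar y(s))\le K(|t-s|+2\delta)$. Together with (3.8), this shows that $u$ is continuous.

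We now return to the full index set. For every $i\in I$ and every Lipschitz function $\phi\le f_i$, (2.4) and (3.1) give $\liminf_mE_m(r)\ge\phi(u(r))$. Hence

$$\liminf_{m\to\infty}E_m(r)\ge\psi_{\rm cl}(u(r))\quad\text{for each }r\ge0.$$

By Step 1, the functions $E_m$ are uniformly bounded below on $[0,T]$ for large $m$.

Let $0\le s\le t\le T$, and put $s_m:=h_m\lfloor s/h_m\rfloor$ and $t'_m:=h_m\lfloor t/h_m\rfloor$. For $y\in\operatorname{dom}\psi_{\rm cl}$, summing (2.3) for the lsc hulls gives

$$d^2(u_m(t),y)-d^2(u_m(s),y)\le2\int_{s_m}^{t'_m}\big(\psi_{\rm cl}(y)-E_m(r)\big)\,dr.$$

Fatou's lemma now proves (2.2) for $\psi_{\rm cl}$. With $h_m=t/m$ it also proves (3.3). The flow from $x$ is unique and the sequence of orbits was arbitrary, so (3.2) follows. □

*Remark 3.1.* By Proposition 2.3(ii), if each member of a family of Lipschitz functions has a gradient flow from every point, then their supremum, when proper, has a gradient flow from every point in the closure of its domain. No common Lipschitz constant is needed. Similarly, the points $y_s$ in Remark 2.1 may be different for different members of the family.

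## 4. Subdifferentials of supremum functions

Let $\mathcal M$ be the set of elementary functions that minorize at least one $f_i$. Each step of an $h$-orbit produces a member of $\mathcal M$, namely

$$a_k:=e_k+\frac{d^2(x_{k+1},\cdot)-d^2(x_k,\cdot)}{2h}\le f_{i_k}.$$

A convex combination of elementary functions need not be elementary. Along an orbit, however, the sum telescopes. If $x_0=z$ and $h=t/n$, then

$$\bar a:=\frac1n\sum_{k<n}a_k=\frac1n\sum_{k<n}e_k+\frac{d^2(x_n,\cdot)-d^2(z,\cdot)}{2t}.\tag{4.1}$$

This identity takes the place of the separation theorem.

**PROPOSITION 4.1.** *Let $z\in\operatorname{dom}\psi_{\rm cl}$ satisfy $|\partial\psi_{\rm cl}|(z)\le b<\infty$, and let $\theta,t>0$ with $b^2t<2\theta$. For every choice of $(t/n)$-orbits from $z$ and all large $n$,*

$$\bar a(z)\ge\psi_{\rm cl}(z)-\theta\qquad\text{and}\qquad|\partial\bar a|(z)\le b+\theta.$$

*Proof.* Let $u$ be the flow from $z$. By (4.1), (3.3), and Lemma 2.1(ii),

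$$\liminf_{n\to\infty}\bar a(z)\ge\frac1t\int_0^t\psi_{\rm cl}(u(r))\,dr\ge\psi_{\rm cl}(z)-\frac{b^2t}2.$$

By (2.1) and (4.1), $|\partial\bar a|(z)\le d(z,x_n)/t$. By (3.2), this bound tends to $d(z,u(t))/t$, which is at most $b$. □

Let $\mathcal F$ denote the family of finite subsets of $\operatorname{dom}\psi$. For $z\in\operatorname{dom}\psi$, put

$$A_\epsilon(z):=\operatorname{co}\bigcup_{i\in I_\epsilon(z)}\partial_\epsilon f_i(z).$$

**THEOREM 4.2.** *Let $X$ be a complete metric space, let each $f_i$ have a descent scheme, and let $\psi$ be proper.*

(i) *If (1.1) holds, then for each $z\in\operatorname{dom}\psi$,*

$$|\partial\psi|(z)=\sup_{\epsilon>0}\ \inf\big\{|\partial a|(z):a\in\operatorname{co}\mathcal M,\ a(z)\ge\psi(z)-\epsilon\big\}.\tag{4.2}$$

(ii) *Suppose that each $L\in\mathcal F$ lies in a closed set $C$ such that $\delta_C$ has a descent scheme and $\operatorname{cl}\psi=\psi_{\rm cl}$ on $C$. (Under (1.1) one may take $C=X$.) Then for each $z\in\operatorname{dom}\psi$,*

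$$|\partial\psi|(z)=\sup_{L\in\mathcal F,\ \epsilon>0}\ \inf_{\xi\in A_\epsilon(z)}|\partial\xi|_L(z).\tag{4.3}$$

(iii) *If $\psi$ is lsc and (4.3) holds for each $z\in\operatorname{dom}\psi$, then $\psi=\psi_{\rm cl}$ on $\operatorname{dom}\psi$.*

*Proof.* Let $z\in\operatorname{dom}\psi$. Elementary functions are continuous, so

$$a\le\psi_{\rm cl}\quad(a\in\operatorname{co}\mathcal M),\qquad\psi(z)-2\epsilon+\xi\le\psi_{\rm cl}\quad(\xi\in A_\epsilon(z)).$$

Suppose that the right side of (4.2) or of (4.3) is a finite number $c$. Letting $\epsilon\downarrow0$, with $L=\{y\}$ in the second case, we find that

$$\psi_{\rm cl}(y)\ge\psi(z)-c\,d(z,y)\quad\text{for each }y\in\operatorname{dom}\psi.\tag{4.4}$$

Since $\psi\ge\psi_{\rm cl}$, this proves the inequality "$\le$" in both formulas.

For the reverse inequalities we may assume that $b:=|\partial\psi|(z)$ is finite. Then

$$\operatorname{cl}\psi\ge\psi(z)-b\,d(z,\cdot),\qquad\operatorname{cl}\psi(z)=\psi(z).\tag{4.5}$$

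(i) By (1.1) and (4.5), Proposition 4.1 applies at $z$, with $\psi_{\rm cl}(z)=\psi(z)$. As $\theta$ is arbitrary, the right side of (4.2) is at most $b$.

(ii) It suffices to consider $\epsilon\in(0,1)$ and $L\in\mathcal F$ with $z\in L$. Take $C\supseteq L$ as in the hypothesis, and adjoin to the family the function

$$f_*:=\delta_C+\psi(z)-1.$$

The supremum of the lsc hulls of the enlarged family is $F:=\max\{\psi_{\rm cl},f_*\}$. By (4.5), $F(z)=\psi(z)$ and $|\partial F|(z)\le b$.

Let $0<\theta<\epsilon$, and apply Proposition 4.1 to the enlarged family. For the resulting minorants $a_0,\dots,a_{n-1}$, put

$$\gamma_k:=\psi(z)-a_k(z)\ge0,\qquad\xi_k:=a_k-a_k(z).$$

The mean of the $\gamma_k$ is at most $\theta$. Let $S:=\{k<n:\gamma_k\le\epsilon\}$. The proportion $\pi$ of indices outside $S$ then satisfies $\pi\le\theta/\epsilon<1$.

Let $k\in S$. Step $k$ did not use $f_*$, since that would give $\gamma_k\ge1$. Moreover,

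$$f_{i_k}(z)\ge a_k(z)\ge\psi(z)-\epsilon,\qquad f_{i_k}(z)+\xi_k\le a_k+\gamma_k\le f_{i_k}+\epsilon.$$

Thus $i_k\in I_\epsilon(z)$ and $\xi_k\in\partial_\epsilon f_{i_k}(z)$. The mean $\xi$ of the $\xi_k$ over $S$ therefore belongs to $A_\epsilon(z)$.

It remains to bound the contribution of the other steps. Put $M:=\max_L\psi-\psi(z)\ge0$. For every $k$ and every $y\in L$ we have $\xi_k(y)\le M+\gamma_k$. Hence, for $y\in L$,

$$(1-\pi)\xi(y)=\bar a(y)-\bar a(z)-\frac1n\sum_{k\notin S}\xi_k(y)\ge-(b+\theta)d(z,y)-\pi M-\theta.$$

Since $L$ is finite and $\xi(z)=0$, letting $\theta\downarrow0$ shows that the infimum in (4.3) is at most $b$.

(iii) Let $y\in\operatorname{dom}\psi$, and let $\phi\le\psi$ be $\Lambda$-Lipschitz. For $\mu>\Lambda$, Ekeland's principle applied to $\psi+\mu\,d(y,\cdot)$ gives a point $z_\mu$ with

$$\psi(z_\mu)+\mu\,d(y,z_\mu)\le\psi(y),\qquad|\partial\psi|(z_\mu)\le\mu+1.$$

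The first inequality implies $(\mu-\Lambda)d(y,z_\mu)\le\psi(y)-\phi(y)$, so $z_\mu\to y$ as $\mu\to\infty$. Lower semicontinuity then gives $\psi(z_\mu)\to\psi(y)$ and $\mu\,d(y,z_\mu)\to0$. By (4.3) and (4.4) at $z_\mu$,

$$\psi_{\rm cl}(y)\ge\psi(z_\mu)-(\mu+1)d(y,z_\mu)\longrightarrow\psi(y).$$

The opposite inequality always holds. □

*Remark 4.1.* For convex data with proper lsc hulls on a Hilbert space, part (ii) recovers (1.2) under the condition of Li and Ng. Indeed, the closures of the finite-dimensional sections of $\operatorname{dom}\psi$ serve as the sets $C$. Let $x^*\in\partial\psi(z)$ and apply (4.3) to the functions $f_i-x^*$. It shows that the support function of $A_\epsilon(z)$, which is finite on $\operatorname{dom}\psi-z$, dominates $x^*$ there. For a finite-dimensional subspace $L\ni z$, this inequality extends along segments from the relative interior to the closed cone generated by $(L\cap\operatorname{dom}\psi)-z$. That is the nontrivial inclusion in (1.2). In the proof of (ii), the role of the normal cone is played by the rare steps outside $S$.

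**COROLLARY 4.3.** *Let $X$ be a Hadamard space, let each $f_i$ be convex with proper lsc hull, and let $\psi$ be proper and lsc. Then (4.3) holds at every point of $\operatorname{dom}\psi$ if and only if $\psi=\psi_{\rm cl}$ on $\operatorname{dom}\psi$.*

*Proof.* The $f_i$ have descent schemes by Remark 2.1, so necessity is Theorem 4.2(iii). For sufficiency, each $L\in\mathcal F$ lies in a nonempty sublevel set $C$ of $\psi$. This set is closed, convex, and contained in $\operatorname{dom}\psi$. Remark 2.1 applies to $\delta_C$, and Theorem 4.2(ii) gives (4.3). □

The minorants in (4.2) are controlled on all of $X$. This yields a minimax theorem with no compactness assumption on either $X$ or $I$.

**COROLLARY 4.4.** *Let $X$ be a bounded complete metric space, let each $f_i$ be lsc and have a descent scheme, and let $\psi$ be proper. Then*

$$\inf_{x\in X}\ \sup_{i\in I}f_i(x)=\sup_{J,\lambda}\ \inf_{x\in X}\sum_{i\in J}\lambda_if_i(x),$$

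*where $J\subseteq I$ is finite and the weights $\lambda_i>0$ have sum $1$.*

*Proof.* The inequality "$\ge$" is clear. The function $\psi$ is lsc and has a Lipschitz minorant, so it is bounded below. Given $\epsilon>0$, Ekeland's principle provides $z$ with $|\partial\psi|(z)\le\epsilon$. By (4.2), some $a\in\operatorname{co}\mathcal M$ satisfies

$$a\ge\psi(z)-\epsilon-2\epsilon\operatorname{diam}X\quad\text{on }X.$$

Some finite convex combination of the $f_i$ dominates $a$, and $\psi(z)\ge\inf_X\psi$. Let $\epsilon\downarrow0$. □

In a Hilbert space, tilting the data lets the iteration describe the whole subdifferential.

**COROLLARY 4.5.** *Let $X$ be a Hilbert space, let each $f_i$ be proper, lsc, and convex, and let $z\in\operatorname{dom}\psi$ and $v\in X$. For $t>0$ and $h=t/n$, start at $x_0:=z$. Choose $i_k$ whose Moreau envelope with parameter $h$ at $x_k+hv$ is within $h$ of the supremum over $I$, and put*

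$$x_{k+1}:=\operatorname{prox}_{hf_{i_k}}(x_k+hv),\qquad v_k:=v+\frac{x_k-x_{k+1}}h\in\partial f_{i_k}(x_{k+1}).$$

*Then $m_t:=\lim_{n\to\infty}n^{-1}\sum_{k<n}v_k$ exists in norm and does not depend on the choices. Moreover:*

(i) *for each fixed $t>0$, $v\in\partial\psi(z)$ if and only if $m_t=v$;*

(ii) *as $t\downarrow0$, $m_t$ tends to the projection of $v$ onto $\partial\psi(z)$ if this set is nonempty, and $\|m_t\|\to\infty$ otherwise.*

*Proof.* The sequence $(x_k)$ is an $h$-orbit for the functions $f_i-\langle v,\cdot\rangle$. Theorem 3.1 gives $m_t=v+(z-u(t))/t$, where $u$ is the flow of $F:=\psi-\langle v,\cdot\rangle$ from $z$. By (2.1) and (2.2),

$$F(y)\ge\frac1t\int_0^tF(u(r))\,dr-\|m_t-v\|\,\|y-z\|\quad\text{for each }y\in X.\tag{4.6}$$

If $m_t=v$, then $F(u(r))=\inf F$ for almost every $r<t$. By lower semicontinuity $z$ minimizes $F$, that is, $v\in\partial\psi(z)$. The converse follows from Lemma 2.1(ii) with $b=0$. This proves (i).

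If $\partial F(z)\ne\emptyset$, then by uniqueness $u$ is the solution of $u'\in-\partial F(u)$. Its right derivative at $0$ is minus the element of least norm in $\partial F(z)$ [7, Théorème 3.1], which gives the stated projection. If $m_t$ is bounded along some sequence $t\downarrow0$, then (4.6) and lower semicontinuity give $|\partial F|(z)<\infty$, so $\partial F(z)\ne\emptyset$. This proves (ii). □

Two examples explain the form of the hypotheses. The first shows that the regularized values in (3.1) cannot be replaced by the values $f_i(x_k)$. The second shows that convexity along geodesics cannot replace the existence of descent schemes.

*Example 4.1.* On $\mathbb R^3$, with coordinates $(s_1,s_2,s_3)$, let

$$f_1:=\delta_{\{s_2=0\}},\qquad f_2:=\delta_{\{s_1=s_2\}},\qquad f_3:=1+s_1+2s_2+s_3.$$

The flow of $\psi$ from $0$ is $(0,0,-t)$ for $t\le1$. Suppose that we always take the proximal step of a function with the largest value. The first step uses $f_3$ and leads to $-h(1,2,1)$. Every later step is a projection onto one of the two planes, and it never lands in the other. So $f_3$ is never selected again, and the iterates stay within $\sqrt6\,h$ of $0$.

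*Example 4.2.* Let $X$ be the closed unit ball of $c_0$, and let $f_i(x):=1-x(i)$ for $i\in\mathbb N$. These functions are affine and Lipschitz, and $\psi\ge1=\psi(0)$, so $|\partial\psi|(0)=0$. Any finitely many of the $f_i$ vanish at a common point of norm $1$. Hence every $a\in\operatorname{co}\mathcal M$ with $a(0)\ge1-\epsilon$ has $|\partial a|(0)\ge1-\epsilon$. Both (4.2) and the minimax equality fail.

## 5. Conclusions

For families with descent schemes on a complete metric space, the supremum rule does not depend on linear duality. The iteration (3.1) constructs the gradient flow of $\psi_{\rm cl}$ from steps on single data functions. Under the closure conditions of Theorem 4.2, the frequencies of these steps are the multipliers in the rule.

The results have three limitations. In a general metric space the formulas determine the slope, and hence characterize minimizers; the whole subdifferential is obtained here only in Hilbert spaces, so the locally convex theorems of [12, 14] are not special cases. Necessity of the closure condition is proved only for lsc $\psi$. Finally, the ultrapower argument gives no rate of convergence in (3.2).
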